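\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\s}{\mathbb{S}^{n-1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\PP}{\Pi^{\circ}_{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Reverse Fisher information inequalities for matrices]{On reverse affine $L^1$ Fisher information inequalities in the space of matrices: \\ the Euclidean case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A norm on $\R^m$ induces, through the space of $n\times m$ matrices, an affine $L^p$ Fisher information for random vectors in $\R^n$. Langharst bounded it from below in terms of R\'enyi entropy. We prove the sharp upper bound for log-concave random vectors when $p=1$, the norm is Euclidean and the R\'enyi order is at least one. For $1<p<n$ there is no upper bound. The underlying geometric result is that, for every $m$, simplices are the only convex bodies of given volume that minimize the volume of the $(L^1,B_2^m)$ polar projection body. The case $m=1$ is Zhang's projection inequality, and the limit $m\to\infty$ is Ball's reverse isoperimetric inequality. We also show that, among convex bodies of given volume, simplices minimize the measure of the set of affine maps sending $B_2^m$ into the body. For each $m\geq 2$ this refines Ball's volume ratio theorem.
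\end{abstract}

\maketitle

\section{Introduction}
Throughout, $n\geq 2$. Let $\Y$ be a random vector in $\R^n$ with density $g$. For $\lambda\in(0,\infty)$, its $\lambda$-R\'enyi entropy power is
\[
N_\lambda(\Y)=N_\lambda(g)=\begin{cases}
\left(\int_{\R^n}g^\lambda\,dx\right)^{\frac{1}{n(1-\lambda)}}, & \lambda\neq 1,\\
\exp\left(-\frac1n\int_{\R^n}g\log g\,dx\right), & \lambda=1,
\end{cases}
\]
and its $\lambda$-score is $\Y_\lambda=g(\Y)^{\lambda-2}\nabla g(\Y)$. We call $\Y$ log-concave if $g=e^{-\psi}$ for a convex function $\psi:\R^n\to\R\cup\{\infty\}$.

Let $M_{n,m}(\R)$ be the space of $n\times m$ matrices, and let $Q\subset\R^m$ be a convex body containing the origin, with support function $h_Q$. Langharst \cite{L25} introduced the affine $(Q,p,\lambda)$-Fisher information of $\Y$. In the normalization of \cite[Theorem 4.2]{L25}, it is
\begin{equation}\label{eq:Psi}
\Psi_{Q,p,\lambda}(\Y)=\vol_{nm}\left(\left\{U\in M_{n,m}(\R):\mathbb{E}\,h_Q(U^t\Y_\lambda)^p\leq 1\right\}\right)^{-\frac{p}{nm}}.
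\end{equation}
When $p=1$, jumps of a log-concave density are counted as part of its gradient; see \eqref{eq:PsiLYZ}.

The geometric counterpart of $\Psi_{Q,1,\lambda}$ is the $(L^1,Q)$ polar projection body $\PP K$ of a convex body $K\subset\R^n$, due to Haddad, Langharst, Putterman, Roysdon and Ye \cite{HLPRY2}. With $\sigma_K$ the surface area measure of $K$, its gauge and the associated affine invariant are
\[
\|U\|_{\PP K}=\int_{\s}h_Q(U^tv)\,d\sigma_K(v),\qquad
\Pe_Q(K)=\vol_n(K)^{nm-m}\vol_{nm}(\PP K).
\]
They showed that ellipsoids maximize $\Pe_Q$. From the $L^p$ form of this fact, Langharst \cite[Theorem 4.2]{L25} derived the following extension of an inequality of Lutwak, Lv, Yang and Zhang \cite{LLYZ}. We write $B_2^d$ for the Euclidean unit ball of $\R^d$ and $\omega_d$ for its volume.

\vskip 2mm
\noindent{\bf Theorem A.}
\textit{Let $1\leq p<n$, let $\lambda\geq 1-\frac1n$, and let $Q$ be origin-symmetric. Then $\Psi_{Q,p,\lambda}(\Y)N_\lambda(\Y)^{p((\lambda-1)n+1)}$ is bounded below by a positive constant independent of $\Y$. For $p=1$, the sharp constant is $\lambda^{-1}\Pe_Q(B_2^n)^{-\frac{1}{nm}}$.}
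\vskip 2mm

We ask how far from equality Theorem A can be. The product is unbounded over all random vectors, and for $p>1$ it is unbounded even over log-concave ones (Proposition~\ref{p:range}). The case that remains is $p=1$ with $\Y$ log-concave. Our main result settles it when $h_Q$ is the Euclidean norm and $\lambda\geq1$. Set
\begin{equation}\label{eq:constants}
a_{n,m}=\frac{(n!)^{m+1}(m!\,\omega_m)^{n+1}\,\omega_{nm+n}}{(nm+n+m)!\;\omega_{nm+n+m}},
\qquad
z_{n,m}=\binom{nm+n}{n}\frac{a_{n,m}}{n^{nm}}.
\end{equation}

\begin{theorem}\label{t:main}
Let $m\in\N$, $Q=B_2^m$ and $1\leq\lambda<\infty$. Every log-concave random vector $\Y$ in $\R^n$ satisfies
\begin{equation}\label{eq:main}
\Psi_{Q,1,\lambda}(\Y)\,N_\lambda(\Y)^{(\lambda-1)n+1}\leq \lambda^{\frac{1}{\lambda-1}}\,\frac{(n!)^{\frac1n}}{n}\,z_{n,m}^{-\frac{1}{nm}},
\end{equation}
where $\lambda^{\frac1{\lambda-1}}$ means $e$ when $\lambda=1$. Equality holds if and only if the density of $\Y$ is proportional to $e^{-\|x-x_0\|_\Delta}$, where $x_0\in\R^n$ and $\Delta$ is an $n$-dimensional simplex containing the origin, possibly on its boundary.
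\end{theorem}

The proof requires the minimum of $\Pe_Q$ over all convex bodies. Two classical reverse inequalities bear on this problem. The first is due to Zhang \cite{Zhang} and the second to Ball \cite{Ball}, with the equality case supplied by Barthe \cite{Barthe}. We denote by $S(K)$ the surface area of $K$ and by $E_K$ the ellipsoid of largest volume in $K$.

\vskip 2mm
\noindent{\bf Theorem B.}
\textit{If $m=1$, then simplices are the only minimizers of $\Pe_Q$ among convex bodies in $\R^n$.}
\vskip 2mm
\noindent{\bf Theorem C.}
\textit{Let $K\subset\R^n$ be a convex body and $\Delta$ a simplex of the same volume. Then $\vol_n(E_K)\geq\vol_n(E_\Delta)$ and}
\[
\min_{A\in SL_n(\R)}S(AK)\leq\min_{A\in SL_n(\R)}S(A\Delta).
\]

Zhang's inequality rests on the concavity of the covariogram, and Ball's on John's theorem and the Brascamp--Lieb inequality. The next theorem shows that the two inequalities are the ends of one sequence of sharp inequalities.

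\begin{theorem}\label{t:geometric}
Let $m\in\N$ and $Q=B_2^m$. Every convex body $K\subset\R^n$ satisfies
\[
\vol_n(K)^{nm-m}\vol_{nm}(\PP K)\geq z_{n,m},
\]
with equality if and only if $K$ is a simplex.
\end{theorem}

For $m=1$ this is Theorem B. For $m\geq n$ it is a reverse isoperimetric inequality in which all positions of $K$ take part.

\begin{corollary}\label{c:average}
Let $m\geq n$ be an integer, $K\subset\R^n$ a convex body and $\Delta$ a simplex of the same volume. With $dA$ a Haar measure on $SL_n(\R)$,
\[
\int_{SL_n(\R)}S(AK)^{-nm}\,dA\geq\int_{SL_n(\R)}S(A\Delta)^{-nm}\,dA.
\]
Both integrals are finite, and they are equal if and only if $K$ is a simplex.
\end{corollary}

Taking $nm$-th roots and letting $m\to\infty$ gives the second assertion of Theorem C. We deduce Theorem~\ref{t:geometric} from a refinement of the first assertion. Let
\[
\Aff(Q,K)=\vol_{nm+n}\left(\{(U,z)\in M_{n,m}(\R)\times\R^n: z+UQ\subset K\}\right)
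\]
be the measure of the set of affine maps that send $Q$ into $K$.

\begin{theorem}\label{t:ellipsoids}
Let $m\in\N$, let $K\subset\R^n$ be a convex body, and let $\Delta$ be a simplex of the same volume. Then $\Aff(B_2^m,\Delta)=a_{n,m}\vol_n(\Delta)^{m+1}$ and
\begin{equation}\label{eq:ellipsoids}
1\leq\left(\frac{\Aff(B_2^m,K)}{\Aff(B_2^m,\Delta)}\right)^{\frac1{m+1}}\leq\frac{\vol_n(E_K)}{\vol_n(E_\Delta)}.
\end{equation}
For $m\geq2$, the first inequality is an equality if and only if $K$ is a simplex. As $m\to\infty$, the middle term converges to the right-hand side.
\end{theorem}

The closest earlier result is \cite[Corollary 1.4]{HLPRY1}, which gives the minimum of $\Pe_Q$ when $Q$ is a simplex. For such $Q$ an affine map is a free choice of $m+1$ points of $K$, so $\Aff(Q,K)$ depends only on $\vol_n(K)$ and nothing like Theorem~\ref{t:ellipsoids} is needed. To our knowledge, the minimum of $\Pe_{B_2^m}$ was not known for any $m\geq2$. Combining Theorem B with a rearrangement inequality gives a lower bound, but not the sharp one; see Section~\ref{sec:other}. Versions of Zhang's inequality for log-concave functions appear in \cite{ABG} for $m=1$ and in \cite{LMU} for $Q$ a simplex. They are stated in terms of a functional covariogram and do not involve entropy. A reverse affine Sobolev inequality involving the integral ratio is in \cite{AGJV}.

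To prove Theorem~\ref{t:ellipsoids} we pass to the cone over $K$, as Ball did. We then keep $K$ fixed and apply Steiner symmetrization to an auxiliary body in $\R^m$, moving it from a simplex to a ball. The cone over that ball is invariant under the Lorentz group, and this invariance brings us back from the cone to $K$ without any loss.

Section~\ref{sec:prelim} collects the tools from convex geometry, and Section~\ref{sec:proofs} contains the proofs. In Section~\ref{sec:other} we extend Theorems~\ref{t:main} and~\ref{t:geometric} to the bodies $Q$ built from balls by joins and products. We do not treat arbitrary $Q$, and we show there that such an extension would contain the slicing theorem. For $1-\frac1n\leq\lambda<1$, we determine the best constant in \eqref{eq:main} only up to a factor $\frac{n}{n-1}$.

\section{Preliminaries}\label{sec:prelim}
A convex body is a compact convex set with non-empty interior. Our reference for the classical facts below is \cite{Sch}. If $K$ contains the origin, its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}\in[0,\infty]$.

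For a convex body $K\subset\R^n$ and a non-empty compact convex set $L$, the mixed volume $V_1(K,L)=\frac1n\int_{\s}h_L\,d\sigma_K$ is monotone and Minkowski additive in $L$, and $V_1(K,K)=\vol_n(K)$. Minkowski's first inequality states that
\begin{equation}\label{eq:Mink}
V_1(K,L)^n\geq\vol_n(K)^{n-1}\vol_n(L).
\end{equation}
Since $h_Q(U^tv)=h_{UQ}(v)$, we have
\begin{equation}\label{eq:gaugeV}
\|U\|_{\PP K}=nV_1(K,UQ).
\end{equation}
By the Brunn--Minkowski inequality, a convex body $F\subset\R^d$ satisfies
\begin{equation}\label{eq:BM}
\vol_d(F)\leq\vol_d\left(\tfrac12(F-F)\right),
\end{equation}
with equality if and only if $F$ has a center of symmetry. Every convex body has a sequence of successive Steiner symmetrals that converges to the centered ball of the same volume.

The equality cases will come from a characterization due to Rogers and Shephard \cite{RS}; see also \cite[Section 10.1]{Sch}.

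\vskip 2mm
\noindent{\bf Theorem D.}
\textit{A convex body $K$ is a simplex if every non-empty intersection $K\cap(K+x)$ has the form $y+tK$ with $t\geq0$.}
\vskip 2mm

For a convex body $P\subset\R^d$, the cone over $P$ is
\[
\widehat P=\{(sy,s):y\in P,\ s\geq0\}\subset\R^{d+1}.
\]
The integral of $e^{-s}$ over $\widehat P$ equals $d!\vol_d(P)$. The join of $P_1\subset\R^{m_1}$ and $P_2\subset\R^{m_2}$ is
\[
P_1*P_2=\{(y_1,y_2,t):0\leq t\leq1,\ y_1\in tP_1,\ y_2\in(1-t)P_2\}\subset\R^{m_1+m_2+1}.
\]
A point $(y_1,y_2,t,s)$ lies in the cone over $P_1*P_2$ exactly when $(y_1,t)\in\widehat{P}_1$ and $(y_2,s-t)\in\widehat{P}_2$.

Next we recall the LYZ body of a function \cite{LYZ06,Wang}, in the non-symmetric form used in \cite{HLPRY1,LMU}. Let $w$ be an upper semicontinuous log-concave function with $0<\int w<\infty$. For $0<s<\max w$, the set $\{w\geq s\}$ is a convex body of diameter $O(1+|\log s|)$. Hence
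\[
\sigma_w=\int_0^{\max w}\sigma_{\{w\geq s\}}\,ds
\]
is a finite measure on $\s$. It has barycenter at the origin and is not concentrated on a great subsphere. By Minkowski's existence theorem, it is the surface area measure of a convex body $\langle w\rangle$, unique up to translation.

If $w\in W^{1,1}(\R^n)$, the coarea formula gives $\int h\,d\sigma_w=\int h(-\nabla w)\,dx$ for every support function $h$. In general, the same holds with the distributional gradient. Since $\mathbb{E}\,h_Q(U^t\Y_\lambda)=\lambda^{-1}\int h_Q(U^t\nabla (g^\lambda))\,dx$, formula \eqref{eq:Psi} becomes
\begin{equation}\label{eq:PsiLYZ}
\Psi_{Q,1,\lambda}(\Y)=\lambda^{-1}\vol_{nm}\left(\PP\langle g^\lambda\rangle\right)^{-\frac1{nm}}.
\end{equation}
We take \eqref{eq:PsiLYZ} as the definition for all log-concave $g$.

Finally, let $m\geq n$. There is a constant $\kappa=\kappa(n,m)>0$ such that
\begin{equation}\label{eq:polar}
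\int_{M_{n,m}(\R)}f(UB_2^m)\,dU=\kappa\int_0^\infty\int_{SL_n(\R)}f(rAB_2^n)\,r^{nm-1}\,dA\,dr
\end{equation}
for every Borel function $f\geq0$ on the space of centered $n$-dimensional ellipsoids. Indeed, almost every $U$ has rank $n$, and both sides define Radon measures on this space. After division by the $m$-th power of the volume of the ellipsoid, both measures are invariant under the matrices of positive determinant. This group acts transitively, so the measures are proportional.

\section{Proofs of the main results}\label{sec:proofs}
Fix a convex body $K\subset\R^n$. Let $C=\widehat K$, let $C^*=\{\xi:\xi\cdot x\geq0\text{ for all }x\in C\}$ be the dual cone, and let $\ell(x)$ be the last coordinate of $x\in\R^{n+1}$. We write a matrix $T\in M_{n+1,m+1}(\R)$ by its columns, as $T=(x_1,\dots,x_m,z)$. For a convex body $P\subset\R^m$, define
\[
H(P)=\{T:T^t\xi\in\widehat P\text{ for all }\xi\in C^*\},\qquad I(P)=\int_{H(P)}e^{-\ell(z)}\,dT,
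\]
and
\[
J(P)=\frac{I(P)}{(m!\vol_m(P))^{n+1}\,(n!\vol_n(K))^{m+1}}.
\]
The set $H(P)$ is closed and convex, and it increases with $P$. Since $C^{**}=C$, if $\widehat P$ is cut out by a family of inequalities $\alpha\cdot y\geq0$, then $H(P)$ is cut out by the conditions $T\alpha\in C$.

Part (3) of the next lemma is the rearrangement argument of Rogers \cite{Rogers} and of Brascamp, Lieb and Luttinger \cite{BLL}. For unit balls of operator norms it appears in \cite[Theorem 1.4]{HLPRY2} and \cite[Theorem 4.4]{Haddad}.

\begin{lemma}\label{l:J}
The functional $J$ has the following properties.
\begin{enumerate}
\item It is invariant under invertible affine maps of $P$, and $J(P_1*P_2)=J(P_1)J(P_2)$.
\item If $P$ or $K$ is a simplex, then $J(P)=1$.
\item If $P'$ is a Steiner symmetral of $P$, then $J(P)\leq J(P')\leq J(B_2^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The cone over $AP+b$ is the image of $\widehat P$ under $\Phi(y,s)=(Ay+sb,s)$. Thus $H(AP+b)=H(P)\Phi^t$. The map $T\mapsto T\Phi^t$ fixes the last column and has Jacobian $|\det A|^{n+1}$, which proves the invariance. Next, $(X_1,X_2,x,z)\in H(P_1*P_2)$ if and only if $(X_1,x)\in H(P_1)$ and $(X_2,z-x)\in H(P_2)$. So $I$ is multiplicative under joins. So is $m!\vol_m(P)$, being the integral of $e^{-s}$ over $\widehat P$.

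(2) If $P$ is a simplex, we may assume that $P=\{y:y_j\geq0,\ \sum y_j\leq1\}$. Then $T\in H(P)$ means that $x_1,\dots,x_m$ and $z-\sum x_j$ all lie in $C$. Hence $I(P)=(\int_Ce^{-\ell})^{m+1}=(n!\vol_n(K))^{m+1}$.

If $K$ is a simplex with vertices $v_0,\dots,v_n$, let $W$ be the matrix with columns $(v_i,1)$. Then $C^*=W^{-t}\R_+^{n+1}$ and $|\det W|=n!\vol_n(K)$. Substitute $T=WR$. The condition $T\in H(P)$ says that each of the $n+1$ rows of $R$ lies in $\widehat P$, and $\ell(z)$ is the sum of the last entries of these rows. Hence $I(P)=|\det W|^{m+1}(m!\vol_m(P))^{n+1}$.

(3) By (1), we may assume that the direction of symmetrization is $e_1$. Fix $T'=(x_2,\dots,x_m,z)$ and consider the fibers
\[
F=\{x:(x,T')\in H(P)\},\qquad F'=\{x:(x,T')\in H(P')\}.
\]
They are closed and convex. They are also bounded: if $P\subset\rho B_2^m$, then their points satisfy $\rho z\pm x\in C$. If $(a,\eta)$ and $(\tilde a,\eta)$ lie in $\widehat P\subset\R\times\R^m$, then $(\frac{a-\tilde a}{2},\eta)$ lies in the cone over $P'$. Apply this with $a=\xi\cdot x$, $\tilde a=\xi\cdot\tilde x$ and $\eta=(T')^t\xi$, where $x,\tilde x\in F$ and $\xi\in C^*$. We obtain $\frac12(F-F)\subset F'$, and therefore
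\begin{equation}\label{eq:fibers}
\vol_{n+1}(F)\leq\vol_{n+1}\left(\tfrac12(F-F)\right)\leq\vol_{n+1}(F').
\end{equation}
Integration against $e^{-\ell(z)}dT'$ gives $I(P)\leq I(P')$.

Now normalize $\vol_m(P)=\omega_m$ and let $\varepsilon>0$. Finitely many further symmetrizations take $P'$ into a subset of $(1+\varepsilon)B_2^m$. Hence $I(P')\leq(1+\varepsilon)^{m(n+1)}I(B_2^m)$, and we let $\varepsilon\to0$.
\end{proof}

The integral $I(B_2^m)$ runs over linear maps between cones, and the affine maps form a slice of codimension $m+1$. The next lemma shows that this slice determines the whole integral. In particular, $J$ is finite.

\begin{lemma}\label{l:Lorentz}
We have $\Aff(B_2^m,K)=a_{n,m}\vol_n(K)^{m+1}J(B_2^m)$.
\end{lemma}

\begin{proof}
The cone $\Lo=\{(y,s):|y|\leq s\}$ over $B_2^m$ is self-dual. So $T\in H(B_2^m)$ if and only if $T\Lo\subset C$. Let $R\in M_{n,m+1}(\R)$ consist of the first $n$ rows of $T$, and let $w^t$ be the last row. Since $e_{n+1}\in C^*$, we have $w\in\Lo$ whenever $T\in H(B_2^m)$. For $w\in\Lo$, let $\mu(w)$ be the volume of the set of those $R$ for which $T\Lo\subset C$.

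If $w=e_{m+1}$ and $R=(U,b)$, then $T(y,1)=(Uy+b,1)$. In this case $T\Lo\subset C$ means $b+UB_2^m\subset K$, and so $\mu(e_{m+1})=\Aff(B_2^m,K)$.

Let $w=(y,s)\in\inte\Lo$ and $r=\sqrt{s^2-|y|^2}$. There is a Lorentz boost $\Lambda$ with $w=r\Lambda e_{m+1}$. It is a symmetric matrix of determinant one, and $\Lambda\Lo=\Lo$. The map $T\mapsto rT\Lambda$ is a bijection of $H(B_2^m)$ that turns the last row $e_{m+1}^t$ into $w^t$. It acts on $R$ with Jacobian $r^d$, where $d=nm+n$. Hence $\mu(w)=r^d\mu(e_{m+1})$, and Fubini's theorem yields
\begin{align*}
\frac{I(B_2^m)}{\Aff(B_2^m,K)}&=\int_{\Lo}e^{-s}(s^2-|y|^2)^{\frac d2}\,dy\,ds\\
&=(d+m)!\int_{B_2^m}(1-|y|^2)^{\frac d2}\,dy=(d+m)!\,\frac{\omega_{d+m}}{\omega_d}.
\end{align*}
It remains to insert the definitions of $J$ and $a_{n,m}$.
\end{proof}

\begin{lemma}\label{l:equality}
If $m\geq2$ and $J(B_2^m)=1$, then $K$ is a simplex.
\end{lemma}

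\begin{proof}
Consider the simplex
\[
P=\Big\{y\in\R^m:0\leq y_1\leq y_2,\quad y_j\geq0\text{ for }j\geq3,\quad\sum_jy_j\leq1\Big\}
\]
and its Steiner symmetral $P'$ in the direction $e_1$. Lemma~\ref{l:J} gives $J(P)=J(P')=1$. Thus \eqref{eq:fibers} is an equality for almost every $T'$. Put $a=x_2$ and $b=z-x_2-\dots-x_m$. When $x_3,\dots,x_m\in C$, the fiber $F$ equals
\[
F_{a,b}=C\cap(a-C)\cap(b-C).
\]
For $a,b\in\inte C$ this is a convex body. It depends continuously on $(a,b)$, because $(1-\varepsilon)F_{a,b}\subset F_{a',b'}\subset(1+\varepsilon)F_{a,b}$ for all $(a',b')$ close enough to $(a,b)$. By the equality case of \eqref{eq:BM}, $F_{a,b}$ has a center of symmetry for almost all, and hence all, $a,b\in\inte C$.

Order $\R^{n+1}$ by declaring $x\preceq y$ when $y-x\in C$. The origin is the least element of $F_{a,b}$. By central symmetry, $F_{a,b}$ also has a greatest element.

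Now let $a,b\in\R^{n+1}$ be arbitrary, and set $D=(a-C)\cap(b-C)$. This set is non-empty, and the sets $D\cap\{\ell\geq t\}$ are compact. So $\ell$ attains its maximum on $D$ at some point $c$. Given $x\in D$, choose $u$ such that $x+u$ and $c+u$ lie in $\inte C$. Then $a+u$ and $b+u$ lie in $\inte C$, and $F_{a+u,b+u}=C\cap(D+u)$ contains $x+u$ and $c+u$. Since $\ell>0$ on $C\setminus\{0\}$, the greatest element of this set must be $c+u$. Hence $x\preceq c$, and we conclude that $D=c-C$.

Thus any two translates of $C$ intersect in a translate of $C$. In particular, for $x\in\R^n$ we have $C\cap(C+(x,0))=C+(y,t)$ for some $(y,t)$. Intersecting with $\{\ell=1\}$, we find that $K\cap(K+x)$ equals $y+(1-t)K$ if $t\leq1$, and is empty otherwise. Theorem D completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ellipsoids}]
Write $J_m=J(B_2^m)$. Lemma~\ref{l:Lorentz} and Lemma~\ref{l:J}(2), applied to $\Delta$, give the value of $\Aff(B_2^m,\Delta)$. Consequently
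\[
J_m=\frac{\Aff(B_2^m,K)}{\Aff(B_2^m,\Delta)}.
\]
Taking $P$ to be a simplex in Lemma~\ref{l:J} shows that $J_m\geq1$. Lemma~\ref{l:equality} gives the equality case.

For $m\geq n$, formula \eqref{eq:polar} gives
\[
\Aff(B_2^m,K)=\kappa\int_0^\infty r^{nm-1}\varphi_K(r)\,dr,
\]
where
\[
\varphi_K(r)=\int_{SL_n(\R)}\vol_n(\{z:z+rAB_2^n\subset K\})\,dA.
\]
Define $r_K$ by $\omega_nr_K^n=\vol_n(E_K)$. The function $\varphi_K$ does not depend on $m$, is positive on $(0,r_K)$, and vanishes on $(r_K,\infty)$. The integral in $r$ is finite for $m=n$, so its $(m+1)$-th root tends to $r_K^n$. The same applies to $\Delta$, and $\kappa$ cancels in the quotient. Thus $J_m^{1/(m+1)}\to\vol_n(E_K)/\vol_n(E_\Delta)$.

Finally, fix any $m\in\N$. The join of $k$ copies of $B_2^m$ has dimension $k(m+1)-1$, so Lemma~\ref{l:J} gives $J_m^k\leq J_{k(m+1)-1}$. Take $k(m+1)$-th roots and let $k\to\infty$ to obtain the second inequality in \eqref{eq:ellipsoids}.
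\end{proof}

To pass from affine maps to projection bodies, we use the covariogram argument behind Zhang's inequality \cite{Zhang,GZ,HLPRY1}. It works for every $Q$.

\begin{lemma}\label{l:Zhang}
Let $Q\subset\R^m$ be a convex body containing the origin, and let $K\subset\R^n$ be a convex body. Then
\[
\Pe_Q(K)\geq\frac1{n^{nm}}\binom{nm+n}{n}\frac{\Aff(Q,K)}{\vol_n(K)^{m+1}},
\]
with equality if and only if $K$ is a simplex.
\end{lemma}

\begin{proof}
Let $K_U=\{z:z+UQ\subset K\}$. If $K_U\neq\emptyset$, then $K_U+UQ\subset K$, and so $V_1(K,K_U)\leq\vol_n(K)-V_1(K,UQ)$. By \eqref{eq:Mink} and \eqref{eq:gaugeV}, for every $U$,
\begin{equation}\label{eq:cov}
\vol_n(K_U)\leq\vol_n(K)\left(1-\frac{\|U\|_{\PP K}}{n\vol_n(K)}\right)_+^n.
\end{equation}
The left-hand side integrates to $\Aff(Q,K)$. The right-hand side integrates to
\[
\binom{nm+n}{n}^{-1}\vol_n(K)\,(n\vol_n(K))^{nm}\vol_{nm}(\PP K).
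\]
This proves the inequality.

Suppose $K$ is a simplex, with outer unit facet normals $v_i$ and facet areas $f_i$. Up to scaling, $\sum f_iv_i=0$ is the only linear relation among the $v_i$. Hence a set $\{z:z\cdot v_i\leq b_i\text{ for all }i\}$ is a translate of $tK$ whenever $t=\sum f_ib_i/(n\vol_n(K))$ is nonnegative. With $b_i=h_K(v_i)-h_Q(U^tv_i)$, this shows that \eqref{eq:cov} is an equality.

Conversely, suppose \eqref{eq:cov} is an equality for almost every $U$. Its left-hand side is upper semicontinuous, being the volume of a section of a compact set, and its right-hand side is continuous. So equality holds for all $U$. Every segment is a translate of $UQ$ for some $U$ of rank one. Therefore, for $x$ on the boundary of $K-K$, the function $t\mapsto\vol_n(K\cap(K+tx))^{1/n}$ is affine until it vanishes, which happens at $t=1$. For $y\in K\cap(K+x)$ and $0<t<1$, convexity gives
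\[
(1-t)K+ty\subset K\cap(K+tx).
\]
These convex bodies have the same volume, so they coincide. In particular $y$ is unique. By Theorem D, $K$ is a simplex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:geometric} and Corollary~\ref{c:average}]
The theorem follows by inserting Theorem~\ref{t:ellipsoids} into Lemma~\ref{l:Zhang}. For the corollary, let $Q=B_2^m$. If $UB_2^m=rAB_2^n$ with $A\in SL_n(\R)$, then \eqref{eq:gaugeV} gives $\|U\|_{\PP K}=rS(A^{-1}K)$. By \eqref{eq:polar} and the invariance of $dA$ under inversion,
\[
\vol_{nm}(\PP K)=\frac{\kappa}{nm}\int_{SL_n(\R)}S(AK)^{-nm}\,dA.\qedhere
\]
\end{proof}

It remains to bound the volume of the LYZ body in terms of entropy. The idea of estimating a perimeter by means of an inscribed body comes from \cite{Ball}, and for log-concave functions from \cite{AGJV}. We use all the level sets of the density in place of an ellipsoid.

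\begin{proposition}\label{p:LYZ}
Every log-concave probability density $g$ on $\R^n$ satisfies
\[
\vol_n(\langle g\rangle)^{\frac{n-1}{n}}N_1(g)\leq\frac{e\,(n!)^{\frac1n}}{n}.
\]
Equality holds if and only if $g$ is proportional to $e^{-\|x-x_0\|_K}$ for some $x_0\in\R^n$ and some convex body $K$ containing the origin. In that case $\langle g\rangle$ is homothetic to $K$.
\end{proposition}

\begin{proof}
Write $g=e^{-\psi}$ with $\psi$ lower semicontinuous, and let $t_*=\min\psi=\psi(x_0)$. Let $h=\int\psi e^{-\psi}$ be the entropy of $g$. For $t>t_*$, put $K_t=\{\psi\leq t\}$ and $v(t)=\vol_n(K_t)$. Then
\[
\sigma_g=\int_{t_*}^\infty\sigma_{K_t}e^{-t}\,dt,\qquad\int_{t_*}^\infty v(t)e^{-t}\,dt=1,\qquad\int_{t_*}^\infty tv(t)e^{-t}\,dt=h+1.
\]
The function $v^{1/n}$ is concave and nondecreasing, so $v$ is locally Lipschitz on $(t_*,\infty)$ and has polynomial growth.

Fix $s>t_*$. By convexity, $(1-\varepsilon)K_t+\varepsilon K_s\subset K_{t+\varepsilon(s-t)}$ for $\varepsilon\in[0,1]$. Comparing the derivatives of the two volumes at $\varepsilon=0$, we get, for almost every $t$,
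\[
nV_1(K_t,K_s)\leq nv(t)+(s-t)v'(t).
\]
Multiply by $e^{-t}$ and integrate by parts. The boundary term $-(s-t_*)v(t_*+)e^{-t_*}$ is nonpositive, so
\[
nV_1(\langle g\rangle,K_s)\leq n+\int_{t_*}^\infty(1+s-t)v(t)e^{-t}\,dt=s-t_0,\qquad t_0:=h-n.
\]
Set $\beta=n\vol_n(\langle g\rangle)^{\frac{n-1}n}$. By \eqref{eq:Mink}, $\beta\,v(s)^{1/n}\leq s-t_0$ for all $s>t_*$. In particular $t_0\leq t_*$, and
\[
\beta^n=\int_{t_*}^\infty\beta^nv(s)e^{-s}\,ds\leq\int_{t_0}^\infty(s-t_0)^ne^{-s}\,ds=n!\,e^{n-h}.
\]
Since $N_1(g)=e^{h/n}$, this is the claimed inequality.

Equality forces $t_0=t_*$ and $\beta\,v(s)^{1/n}=s-t_*$. For $t_*<s<t$, the two convex bodies in the inclusion
\[
\frac{s-t_*}{t-t_*}(K_t-x_0)\subset K_s-x_0
\]
then have equal volume, so they coincide. This means that $\psi(x)=t_*+\|x-x_0\|_K$ with $K=K_{t_*+1}-x_0$. Conversely, such a density has $\sigma_g=\sigma_K/(n\vol_n(K))$ and $N_1(g)=e\,(n!\vol_n(K))^{1/n}$, which gives equality.
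\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $g=e^{-\psi}$ be the density of $\Y$. For $\tau>0$, put $L(\tau)=\log\int g^\tau$. The probability density $g_\lambda=e^{-L(\lambda)}g^\lambda$ is log-concave. We have $N_\lambda(g)^{(\lambda-1)n}=e^{-L(\lambda)}$, and $\sigma_{cw}=c\,\sigma_w$ for $c>0$. Hence \eqref{eq:PsiLYZ}, Theorem~\ref{t:geometric} and Proposition~\ref{p:LYZ} give
\begin{equation}\label{eq:escort}
\begin{split}
\Psi_{Q,1,\lambda}(\Y)N_\lambda(\Y)^{(\lambda-1)n+1}
&=\frac1\lambda\,\Pe_Q(\langle g_\lambda\rangle)^{-\frac1{nm}}\vol_n(\langle g_\lambda\rangle)^{\frac{n-1}n}N_\lambda(g)\\
&\leq\frac e\lambda\,\frac{N_\lambda(g)}{N_1(g_\lambda)}\,\frac{(n!)^{\frac1n}}n\,z_{n,m}^{-\frac1{nm}}.
\end{split}
\end{equation}
This holds for every $\lambda>0$, with equality exactly for the densities described in the theorem. The case $\lambda=1$ is proved.

Let $\lambda\neq1$. The entropy of $g_\lambda$ is $L(\lambda)-\lambda L'(\lambda)$, and $L(1)=0$. Therefore
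\begin{equation}\label{eq:ratio}
n\log\frac{N_\lambda(g)}{N_1(g_\lambda)}=\lambda\left(L'(\lambda)-\frac{L(\lambda)-L(1)}{\lambda-1}\right).
\end{equation}
The function $G(\tau)=L(\tau)+n\log\tau$ is concave \cite{FMW}. Indeed, $e^{G(\tau)}=\int e^{-\tau\psi(x/\tau)}dx$, the function $\tau\psi(x/\tau)$ is jointly convex, and Pr\'ekopa's theorem applies. For $\lambda>1$ we get $G'(\lambda)\leq\frac{G(\lambda)-G(1)}{\lambda-1}$, and \eqref{eq:ratio} becomes
\[
\frac{N_\lambda(g)}{N_1(g_\lambda)}\leq\frac1e\,\lambda^{\frac\lambda{\lambda-1}}.
\]
This is an equality when $g$ is proportional to $e^{-\|x-x_0\|_K}$, since $G$ is then affine. Inserting it into \eqref{eq:escort} proves \eqref{eq:main} together with its equality case.
\end{proof}

\section{Further related inequalities}\label{sec:other}
We first examine the remaining parameters of Theorem A.

\begin{proposition}\label{p:range}
Let $p$, $\lambda$ and $Q$ be as in Theorem A, and consider the product $\Psi_{Q,p,\lambda}(\Y)N_\lambda(\Y)^{p((\lambda-1)n+1)}$.
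\begin{enumerate}
\item It is unbounded over smooth, compactly supported densities.
\item If $p>1$, it is unbounded over log-concave densities.
\item If $p=1$, $Q=B_2^m$ and $\lambda<1$, its supremum over log-concave densities equals $\theta\,\frac{(n!)^{1/n}}{n}z_{n,m}^{-1/(nm)}$ for some $\theta\in[e,e/\lambda]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Replacing a density by the average of $k$ translates with disjoint supports multiplies $N_\lambda$ by $k^{1/n}$ and $\Psi_{Q,p,\lambda}$ by $k^{p(1-\lambda)}$. The product is multiplied by $k^{p/n}$.

(2) Take $g=c_\varepsilon e^{-(|x|-1)_+/\varepsilon}$. As $\varepsilon\to0$, we have $c_\varepsilon\to\omega_n^{-1}$ and $N_\lambda(g)\to\omega_n^{1/n}$. With $\gamma=1+p(\lambda-1)>0$, polar coordinates give
\[
\mathbb{E}\,h_Q(U^t\Y_\lambda)^p\geq\frac{c_\varepsilon^\gamma\,\varepsilon^{1-p}}{\gamma}\int_{\s}h_Q(U^tv)^p\,dv.
\]
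Hence $\Psi_{Q,p,\lambda}(\Y)\to\infty$.

(3) The function $L$ is convex, so \eqref{eq:ratio} is nonpositive for $\lambda<1$. Now \eqref{eq:escort} gives $\theta\leq e/\lambda$. The extremal densities of Theorem~\ref{t:main} give $\theta\geq\lambda^{1/(\lambda-1)}\geq e$.
\end{proof}

We turn to other bodies $Q$. Call a convex body $Q\subset\R^m$ \textit{admissible} if, for every $n$, simplices minimize $\Aff(Q,K)/\vol_n(K)^{m+1}$ among convex bodies $K\subset\R^n$. This property is invariant under invertible affine maps of $Q$. A point ($m=0$) is admissible, and so is every ball, by Theorem~\ref{t:ellipsoids}.

\begin{proposition}\label{p:admissible}
Joins and Cartesian products of admissible bodies are admissible. If $m\geq1$ and $Q\subset\R^m$ is admissible and contains the origin, then Theorems~\ref{t:main} and~\ref{t:geometric} hold for $Q$, with the same equality cases and with $z_{n,m}$ replaced by the value of $\Pe_Q$ on an $n$-dimensional simplex.
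\end{proposition}

\begin{proof}
The second statement follows from Lemma~\ref{l:Zhang} and the proof of Theorem~\ref{t:main}. For the first, let $Q_i\subset\R^{m_i}$ be admissible. An affine map sends $Q_1*Q_2$ into $K$ exactly when it sends both of the joined faces into $K$. Thus $\Aff(Q_1*Q_2,K)=\Aff(Q_1,K)\Aff(Q_2,K)$, and the join is admissible.

For the product we may assume $m_1\geq1$ and $\vol_n(K)=1$. Put $K_U=\{z:z+UQ_1\subset K\}$ and $\phi(U)=\vol_n(K_U)^{1/n}$ for $U\in M_{n,m_1}(\R)$. If $c$ is the value of $\Aff(Q_2,\cdot)$ on a simplex of volume one, then
\begin{equation}\label{eq:product}
\Aff(Q_1\times Q_2,K)=\int\Aff(Q_2,K_U)\,dU\geq c\int\phi^{n(m_2+1)}\,dU.
\end{equation}
We finish with an argument of Berwald type, as in \cite{GZ}. The function $\phi$ is concave on the convex set $\{U:K_U\neq\emptyset\}$, and $\phi\leq\phi(0)=1$. Hence $\frac{1-t'}{1-t}\{\phi>t\}\subset\{\phi>t'\}$ for $0<t<t'<1$. So, with $d=nm_1$, the function $\rho(t)=(1-t)^{-d}\vol_d(\{\phi>t\})$ is nondecreasing. For $q\in\N$, the number $\binom{d+q}{q}\int\phi^q\,dU$ is the mean of $\rho$ under the law $\mathrm{Beta}(q,d+1)$, and is therefore nondecreasing in $q$. Comparing $q=n$ with $q=n(m_2+1)$ bounds \eqref{eq:product} below by a constant multiple of $\int\phi^n\,dU=\Aff(Q_1,K)$.

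If $K$ is a simplex, then every $K_U$ of positive volume is a simplex and $\rho$ is constant, by the proof of Lemma~\ref{l:Zhang}. Every step is then an equality, so the product is admissible.
\end{proof}

A simplex is a join of points, so Proposition~\ref{p:admissible} contains \cite[Corollary 1.4]{HLPRY1}. We do not know whether simplices minimize $\Pe_Q$ for every $Q$. The next proposition shows that a positive answer would contain the slicing theorem of Klartag and Lehec \cite{KL}, with an explicit constant. It is convenient to use
\[
\mathcal F_Q(K)=(nm)!\,\Pe_Q(K)=\vol_n(K)^{-m}\int_{M_{n,m}(\R)}\exp\left(-\frac{\|U\|_{\PP K}}{\vol_n(K)}\right)dU.
\]

\begin{proposition}
Let $D\subset\R^m$ be a convex body with barycenter at the origin, and let $Q$ be its polar body. If simplices minimize $\Pe_Q$ in every dimension $n$, then the isotropic constant of $D$ satisfies
\[
\frac{(\det\Cov(D))^{\frac1{2m}}}{\vol_m(D)^{\frac1m}}\leq\frac{(m!)^{\frac1m}}{\sqrt{(m+1)(m+2)}}.
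\]
\end{proposition}

\begin{proof}
Let $Z=m!\vol_m(D)$. The probability density $f=e^{-h_Q}/Z$ is bounded and centered, and its covariance matrix is $\Sigma=(m+1)(m+2)\Cov(D)$. If $\Delta_n\subset\R^n$ is a simplex with barycentric coordinates $\beta_0,\dots,\beta_n$, then
\[
\frac{\|U\|_{\PP\Delta_n}}{\vol_n(\Delta_n)}=\sum_{i=0}^nh_Q(y_i),\qquad y_i=-nU^t\nabla\beta_i,\qquad\sum_{i=0}^ny_i=0.
\]
Change variables from $U$ to $(y_1,\dots,y_n)$. Stirling's formula and the local central limit theorem then give, as $n\to\infty$,
\[
\mathcal F_Q(\Delta_n)=\left(\frac{n!}{n^n}\right)^mZ^{n+1}f^{*(n+1)}(0)\sim(Ze^{-m})^n\frac{Z}{\sqrt{\det\Sigma}}.
\]
Splitting $U$ into two blocks of rows shows that $\mathcal F_Q(K_1\times K_2)=\mathcal F_Q(K_1)\mathcal F_Q(K_2)$. The hypothesis thus gives $\mathcal F_Q(\Delta_n)^2\geq\mathcal F_Q(\Delta_{2n})$. In the limit, $Z\geq\sqrt{\det\Sigma}$, which is the claim.
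\end{proof}

We close by comparing Theorem~\ref{t:geometric} with what rearrangement yields without the passage to cones. On $\R^m$, the function $e^{-c|y|}$ is the symmetric decreasing rearrangement of $e^{-cb\|y\|_1}$, where $b^m=2^m/(m!\,\omega_m)$. Applying the inequality of \cite{Rogers,BLL} to the rows of $U$ gives, for polytopes and then by approximation for all convex bodies $K$,
\begin{equation}\label{eq:direct}
\mathcal F_{B_2^m}(K)\geq\left(\frac{m!\,\omega_m}{2^m}\right)^n\mathcal F_{[-1,1]}(K)^m.
\end{equation}
This is an equality for parallelotopes. Li and Huang \cite{LH} show in a recent preprint that parallelotopes minimize $\Pe_{[-1,1]}$ among centrally symmetric convex bodies, and \eqref{eq:direct} carries that result over to $\Pe_{B_2^m}$ for every $m$. Without symmetry, \eqref{eq:direct} loses the sharp constant. For $n=m=2$, together with Theorem B it gives $\mathcal F_{B_2^2}(K)\geq9\pi^2/64$, whereas the minimum given by Theorem~\ref{t:geometric} is $\pi^2/7$.

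\end{document}
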